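\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\U}{\mathcal U}
\newcommand{\NE}{\mathcal N}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{Uniqueness and Bang-Bang Property in a Game Problem for Heat Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a game in which $N$ players act on a linear heat equation through bounded controls, each trying to bring the terminal state close to an individual target. For two players, it is known that a Nash equilibrium exists and that one of its two controls is bang-bang. We prove that there is always an equilibrium in which all controls are bang-bang, and that the equilibrium is unique exactly when every equilibrium has this property. This is the case for an open dense set of targets. It is also the case for all initial states and all control bounds, provided that the potential and the targets are smooth, the control regions have disjoint closures, and each target differs from that of some opponent, in value or gradient, at one point where the region of this opponent borders its exterior. An example shows that a difference in second derivatives is not enough.
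\end{abstract}

\section{Introduction}

Let $T>0$, let $\Omega\subset\mathbb R^d$, $d\geq1$, be a bounded connected open set of class $C^2$, and let $\omega_1,\dots,\omega_N$, $N\geq2$, be nonempty open subsets of $\Omega$, which may overlap. Write $\chi_i$ for the characteristic function of $\omega_i$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $H\triangleq L^2(\Omega)$. Given $y_0\in H$ and $a\in L^\infty(\Omega\times(0,T))$, we denote by $y(\cdot;u)\in C([0,T];H)$ the solution of
\begin{equation}\label{state}
\left\{
\begin{array}{lll}
\partial_t y-\Delta y+a(x,t)y=\sum_{i=1}^N\chi_iu_i&\mbox{in}&\Omega\times (0,T),\\
y=0&\mbox{on}&\partial\Omega\times (0,T),\\
y(0)=y_0&\mbox{in}&\Omega,
\end{array}\right.
\end{equation}
where $u=(u_1,\dots,u_N)$. Player $i$ has a bound $M_i>0$ and a target $y_i\in H$. We equip $X_i\triangleq\{v\in L^\infty(0,T;H):v=\chi_iv\}$ with the norm $\|\cdot\|_\infty$ of $L^\infty(0,T;H)$, and set
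\[
\U_i\triangleq\{v\in X_i:\|v\|_\infty\leq M_i\},\qquad
\U\triangleq\prod_{i=1}^N\U_i,\qquad J_i(u)\triangleq\|y(T;u)-y_i\|.
\]
The game reads as follows.

\medskip
{\bf(P)}\;\;Find $u^*\in\U$ such that, for $i=1,\dots,N$,
\[
J_i(u^*)\leq J_i(u_1^*,\dots,u_{i-1}^*,v,u_{i+1}^*,\dots,u_N^*)\quad\mbox{for all }v\in\U_i.
\]

Its solutions are the Nash equilibria, and $\NE$ stands for the set of them. A control $u_i\in\U_i$ is bang-bang if $\|u_i(t)\|=M_i$ for a.e.\ $t\in(0,T)$. An equilibrium is called bang-bang if \emph{all} its $N$ controls are.

This game is due to Wang, Yang and Yu \cite{WYY}, who took $N=2$, $\omega_1\cap\omega_2=\emptyset$ and $y_1\neq y_2$. They showed that $\NE\neq\emptyset$ and that, in each equilibrium, $u_1^*$ \emph{or} $u_2^*$ is bang-bang. Their results leave open what the remaining player does, and whether the equilibrium is unique. (Their controls need not vanish outside $\omega_i$. Such values do not enter (\ref{state}), and they are zero as soon as $\chi_iu_i$ is bang-bang. So uniqueness, whenever it is asserted below, holds in their class as well.)

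For $p\in H$, let $\varphi(\cdot;p)$ solve the adjoint equation
\begin{equation}\label{adjoint}
\left\{
\begin{array}{lll}
\partial_t \varphi+\Delta \varphi-a(x,t)\varphi=0&\mbox{in}&\Omega\times (0,T),\\
\varphi=0&\mbox{on}&\partial\Omega\times (0,T),\\
\varphi(T)=p&\mbox{in}&\Omega.
\end{array}\right.
\end{equation}
When $p\neq0$, unique continuation (Lemma~\ref{known}) allows us to define
\[
b_i(p)(t)\triangleq\frac{\chi_i\varphi(t;p)}{\|\chi_i\varphi(t;p)\|},\qquad 0\leq t<T.
\]
Our first theorem needs no assumption on the targets or on the position of the control regions.

\begin{Theorem}\label{T1}
{\rm(i)} The set $\NE$ is nonempty, convex and weakly star compact, and all equilibria have the same terminal state $y^*$. If $y_i\neq y^*$, then
\begin{equation}\label{formula}
u_i^*=M_ib_i(y_i-y^*)\quad\mbox{for all }u^*\in\NE.
\end{equation}

{\rm(ii)} The problem {\bf(P)} has a bang-bang equilibrium. In fact, such equilibria are weakly star dense in $\NE$.

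{\rm(iii)} The equilibrium is unique if and only if every equilibrium is bang-bang. Otherwise $\NE$ is infinite-dimensional.
\end{Theorem}

Existence was obtained in \cite{WYY} from Kakutani's theorem, and this method was carried over to degenerate parabolic equations in \cite{LWYZ}. We use instead a potential in the sense of Monderer and Shapley \cite{MS}. For linear parabolic games, the reduction to a single minimization problem was observed by Ramos \cite{Ramos}. There, as in \cite{RGP}, the controls are unconstrained and uniqueness comes from a quadratic control cost, which {\bf(P)} does not have. For (ii) we combine the extreme point argument of Lindenstrauss \cite{Lind} with null controllability from measurable sets of times, a tool developed for time optimal controls (see \cite{MizS}, \cite{GWang}, \cite{PW} and \cite{PWZ}).

The second theorem locates the loss of uniqueness in terms of the data. By linearity,
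\begin{equation}\label{split}
y(T;u)=Sy_0+\sum_{i=1}^NL_iu_i,
\end{equation}
where $Sy_0$ is the uncontrolled terminal state and $L_iv$ is the state reached from zero with the source $\chi_iv$. For pairwise distinct targets we put, with $\inf\emptyset=+\infty$,
\begin{equation}\label{mu}
\begin{aligned}
z_i&\triangleq y_i-Sy_0-\sum_{j\neq i}M_jL_jb_j(y_j-y_i),\\
\mu_i&\triangleq\inf\{\|v\|_\infty:v\in X_i,\ L_iv=z_i\}.
\end{aligned}
\end{equation}
Note that $\mu_i$ does not depend on $M_i$.

\begin{Theorem}\label{T2}
Let the targets be pairwise distinct. Then $y^*=y_i$ if and only if $M_i\geq\mu_i$. Moreover:

{\rm(i)} If $M_i<\mu_i$ for all $i$, the equilibrium is unique and bang-bang.

{\rm(ii)} If $M_i>\mu_i$ for some $i$, then $\NE$ is infinite-dimensional and contains an element with $\|u_i^*\|_\infty<M_i$.

{\rm(iii)} When $M_i=\mu_i$, both uniqueness and nonuniqueness occur. Each of these two situations can be produced from any given data by adding one suitable function to all the targets.
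\end{Theorem}

The nonuniqueness in (iii) comes from adjoint states that concentrate near $t=T$, in the spirit of the singular functionals of Fattorini \cite{Fat}.

Our principal result on the bang-bang property shows that these thresholds are, as a rule, infinite. Its hypothesis involves one point for each player. For noninteger $\sigma>0$, $C^\sigma$ denotes the usual H\"older class.

\medskip
{\bf(H$_i$)}\;\;There are $j=j(i)\neq i$, $\sigma_i\in(0,1)\cup(1,2)$ and a point $x_i\in\Omega\cap\partial\overline{\omega_j}$, lying in no $\overline{\omega_k}$ with $k\neq j$, such that $p=y_j-y_i$ is $C^{\sigma_i}$ near $x_i$ and
\[
p(x_i)\neq0,\qquad\mbox{or else}\qquad \sigma_i>1\ \mbox{ and }\ \nabla p(x_i)\neq0.
\]

\begin{Theorem}\label{T3}
{\rm(i)} Suppose that {\bf(H$_i$)} holds for every $i$. Then there are numbers $\kappa_1,\dots,\kappa_N$, independent of $y_0,M_1,\dots,M_N$, such that the equilibrium is unique and bang-bang whenever $M_{j(i)}\neq\kappa_i$ for all $i$.

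{\rm(ii)} Suppose in addition that, for every $i$, $y_i$ is $C^{2+\sigma_i}$ near $x_i$ and $a$ is $C^2$ in a neighborhood of $(x_i,T)$ in $\Omega\times(0,T]$. Then the equilibrium is unique and bang-bang for all $y_0\in H$ and all $M_1,\dots,M_N>0$.

{\rm(iii)} Second derivatives cannot be admitted in {\bf(H$_i$)}. Indeed, let $N=2$, $\Omega=(-3,3)$, $\omega_1=(2,5/2)$, $\omega_2=(-1,1)$ and $y_1=0$. There are $a\in C^\infty(\overline\Omega\times[0,T])$, $y_2\in C^\infty(\overline\Omega)$ and $C>0$ such that {\bf(H$_2$)} holds, $y_2''(\pm1)\neq0$, and $\NE$ is infinite-dimensional whenever $M_1>C(\|y_0\|+M_2)$.
\end{Theorem}

If the sets $\overline{\omega_j}$ are pairwise disjoint, then each $\Omega\cap\partial\overline{\omega_j}$ is nonempty, since $\Omega$ is connected. In that case (ii) applies, for example, when $a$ is smooth and the targets are distinct constants. Thus the ``or'' of \cite{WYY} becomes ``and'', with no restriction on the bounds.

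It is classical that reachable states are very regular away from the controls (see, for instance, \cite{MRR}). This alone does not exclude smooth targets: a lone player with a large bound does reach the target $0$. In Theorem~\ref{T3} the obstruction is created by an opponent. If player $i$ reached $y_i$, the reply of player $j$, however small $M_j$ is, would leave a singularity in the terminal state at $x_i$. No control acting at a distance from $x_i$ can remove it.

The last theorem returns to arbitrary regions and targets. Let $u^*\in\NE$. Let $\widetilde u$ be any equilibrium for the data $\widetilde y_0,\dots,\widetilde y_N$ and the same bounds, and let $\widetilde y^*$ be its terminal state. Assume that $\delta\triangleq\sum_{k=0}^N\|y_k-\widetilde y_k\|\in(0,1/2]$.

\begin{Theorem}\label{T4}
The following statements hold, with constants $C$ that depend only on the unperturbed problem.

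{\rm(i)} $\|y^*-\widetilde y^*\|\leq C\delta^{1/2}$.

{\rm(ii)} If $y_i\neq y^*$, then $\|u_i^*-\widetilde u_i\|_{L^1(0,T;H)}\leq C/|\ln\delta|$.

{\rm(iii)} For fixed $y_0,M_1,\dots,M_N$, the targets such that $\chi_i(y_i-y^*)\neq0$ for all $i$ form an open dense subset $\mathcal G$ of $H^N$. For targets in $\mathcal G$, the equilibrium is unique and bang-bang, and $\sum_i\|u_i^*-\widetilde u_i\|_\infty\leq C\delta$.
\end{Theorem}

Sections 2--5 contain the proofs of the four theorems, in this order. The letter $C$ denotes positive constants that may change from line to line.

\section{Existence of bang-bang Nash equilibrium}

We begin with three known facts. Parts (i) and (iii) of the next lemma are taken from \cite{PWZ} (see \cite{PW} for convex domains), and (ii) is backward uniqueness \cite{BT}.

\begin{Lemma}\label{known}
Let $1\leq i\leq N$.

{\rm(i)} There are $C>0$ and $\theta\in(0,1)$ such that, for $p\in H$ and $0\leq t<T$,
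\[
\|\varphi(t;p)\|\leq Ce^{C/(T-t)}\|\chi_i\varphi(t;p)\|^\theta\|p\|^{1-\theta}.
\]

{\rm(ii)} If $p\neq0$, then $\varphi(t;p)\neq0$ for all $t\in[0,T]$.

{\rm(iii)} Let $0\leq\tau<T$ and let $E\subset(\tau,T)$ have positive measure. Then there is $C>0$ such that
\[
\|\varphi(\tau;p)\|\leq C\int_E\|\chi_i\varphi(t;p)\|\dd t\quad\mbox{for all }p\in H.
\]
Equivalently, every state $z\in H$ at time $\tau$ is steered to zero at time $T$ by some $v\in X_i$ that vanishes for $t\notin E$ and satisfies $\|v\|_\infty\leq C\|z\|$.
\end{Lemma}

The operator $L_i$ is bounded from $L^2(0,T;H)$ to $H_0^1(\Omega)$, and so it is compact with values in $H$. Integration by parts gives
\begin{equation}\label{dual}
\langle L_iv,p\rangle=\int_0^T\langle v(t),\chi_i\varphi(t;p)\rangle\dd t.
\end{equation}
Hence, by the Cauchy--Schwarz inequality, for $p\neq0$,
\begin{equation}\label{max}
M_ib_i(p)\ \mbox{ is the only maximizer of }\ v\mapsto\langle L_iv,p\rangle\ \mbox{ on }\ \U_i.
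\end{equation}

\begin{proof}[Proof of Theorem~\ref{T1}]
We divide the argument into five steps.

\medskip
Step 1. The equilibria are the minimizers on $\U$ of the convex functional
\[
P(u)\triangleq\frac12\|y(T;u)\|^2-\sum_{i=1}^N\langle y_i,L_iu_i\rangle.
\]

Since $J_i^2$ is convex and differentiable in $u_i$, an element $u\in\U$ belongs to $\NE$ if and only if
\begin{equation}\label{VI}
\langle y_i-y(T;u),L_i(v_i-u_i)\rangle\leq0\quad\mbox{for all }v_i\in\U_i,\ i=1,\dots,N.
\end{equation}
By (\ref{split}), the sum over $i$ of the left sides is $-P'(u)(v-u)$. As $\U$ is a product, (\ref{VI}) is equivalent to $P'(u)(v-u)\geq0$ for all $v\in\U$, that is, to the minimality of $u$. We also record that, by (\ref{VI}) and (\ref{max}), for $u\in\U$,
\begin{equation}\label{char}
u\in\NE\iff u_i=M_ib_i(y_i-y(T;u))\ \mbox{ for each $i$ with }y_i\neq y(T;u).
\end{equation}

Step 2. We prove (i).

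The set $\U$ is convex, and it is compact and metrizable in the weak star topology. Since the $L_i$ are compact, $P$ is continuous on $\U$ in this topology. So $\NE$ is nonempty, convex and compact. For $u,v\in\NE$,
\[
\min_{\U}P\leq P\Big(\frac{u+v}2\Big)=\min_{\U}P-\frac18\|y(T;u)-y(T;v)\|^2.
\]
Thus the terminal states agree, and (\ref{formula}) follows from (\ref{char}).

\medskip
Step 3. If $u\in\NE$ is not bang-bang, then $\NE$ contains a ball with center $u$ in an infinite-dimensional affine space.

There are $i$, $\varepsilon>0$ and a set $E$ of positive measure on which $\|u_i(t)\|\leq M_i-\varepsilon$. Let
\[
Z\triangleq\{h\in X_i:h(t)=0\mbox{ for }t\notin E,\ L_ih=0\}.
\]
Given $E'\subset E$ of positive measure, choose $\tau$ such that $E'\cap(0,\tau)$ and $E'\cap(\tau,T)$ both have positive measure. Put $h(t)=\chi_i$ on the first set. On the second, use Lemma~\ref{known}(iii) to steer the resulting state to zero. This gives a nonzero element of $Z$ that vanishes outside $E'$. Since $E$ contains infinitely many disjoint sets of positive measure, $\dim Z=\infty$.

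If $h\in Z$ and $\|h\|_\infty\leq\varepsilon$, then replacing $u_i$ by $u_i+h$ preserves admissibility and the value of $P$. By Step 1, it gives another equilibrium.

\medskip
Step 4. We prove (ii).

Fix $v\in\NE$ and weakly star continuous linear functionals $\ell_1,\dots,\ell_n$. By the Krein--Milman theorem, the set
\[
\NE'\triangleq\{u\in\NE:\ell_k(u)=\ell_k(v),\ k=1,\dots,n\}
\]
has an extreme point $u$. Suppose that $u$ is not bang-bang. Then the infinite-dimensional space of Step 3 has a nonzero direction on which all the $\ell_k$ vanish. So $u$ is the midpoint of a nontrivial segment in $\NE'$, a contradiction. Hence every weak star neighborhood of $v$ contains a bang-bang equilibrium.

\medskip
Step 5. We prove (iii).

A unique equilibrium is bang-bang by (ii). If $u$ and $v$ are different equilibria, then $(u+v)/2\in\NE$ is not bang-bang, because $H$ is strictly convex. In this case $\NE$ is infinite-dimensional by Step 3.
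\end{proof}

\section{Uniqueness of Nash equilibrium}

\begin{proof}[Proof of Theorem~\ref{T2}]
Step 1. We prove the equivalence, (i) and (ii).

If $\mu_i<\infty$, the infimum in (\ref{mu}) is attained, by weak star compactness. So $M_i\geq\mu_i$ means that $z_i\in L_i\U_i$. By (\ref{char}) and (\ref{split}), the equilibria with terminal state $y_i$ are exactly the $u\in\U$ such that
\begin{equation}\label{fiber}
u_j=M_jb_j(y_j-y_i)\ \mbox{ for }j\neq i,\qquad L_iu_i=z_i.
\end{equation}
Thus $y^*=y_i$ if and only if $M_i\geq\mu_i$, and then (\ref{fiber}) describes all of $\NE$. Now (i) follows from (\ref{formula}), and (ii) follows from (\ref{fiber}) and Theorem~\ref{T1}(iii).

\medskip
Step 2. We obtain uniqueness with $M_i=\mu_i$.

Adding $g\in H$ to all targets turns $z_i$ into $z_i+g$. So $z_i$ can be prescribed at will. Take $q\neq0$ and $z_i=M_iL_ib_i(q)$. By (\ref{max}), the only $v\in\U_i$ with $L_iv=z_i$ is $M_ib_i(q)$. Hence $\mu_i=M_i$, and (\ref{fiber}) has one solution.

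\medskip
Step 3. We obtain nonuniqueness with $M_i=\mu_i$.

Write $A_q(t)\triangleq\|\chi_i\varphi(t;q)\|$. We claim that, for all $\tau\in(0,T)$ and $\varepsilon>0$, some $q\in H$ satisfies
\begin{equation}\label{conc}
\int_0^TA_q\dd t=1\quad\mbox{and}\quad\int_0^\tau A_q\dd t<\varepsilon.
\end{equation}
If not, fix $\tau'\in(\tau,T)$. Lemma~\ref{known}(iii), homogeneity and the energy estimate yield, for all $q\in H$,
\[
\|\varphi(\tau';q)\|\leq C\int_0^TA_q\dd t\leq\frac C\varepsilon\int_0^\tau A_q\dd t\leq C'\|\varphi(\tau;q)\|.
\]
By Lemma~\ref{known}(ii), the space $\{\varphi(\tau';q):q\in H\}$ is infinite-dimensional. The evolution operator of (\ref{adjoint}) from $\tau'$ to $\tau$ is compact, so it cannot be bounded below on this space. This proves the claim.

Starting from $\tau_1=T/2$, we use (\ref{conc}) to choose inductively $q_n\in H$ and $\tau_{n+1}\in(\tau_n,T)$ such that
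\[
\int_0^TA_{q_n}\dd t=1\quad\mbox{and}\quad\int_{\tau_n}^{\tau_{n+1}}A_{q_n}\dd t>1-\frac1n.
\]
Let $v=M_ib_i(q_n)$ on $(\tau_n,\tau_{n+1})$ for each $n$, let $v=0$ elsewhere, and prescribe $z_i=L_iv$. If $v'\in X_i$ and $L_iv'=z_i$, then (\ref{dual}) gives
\[
\|v'\|_\infty\geq\langle L_iv',q_n\rangle=\langle L_iv,q_n\rangle\geq M_i\Big(1-\frac2n\Big)\quad\mbox{for all }n.
\]
So $\mu_i=M_i$. By (\ref{fiber}), $v$ is the $i$th control of an equilibrium. Since $v=0$ on $(0,T/2)$, Theorem~\ref{T1}(iii) shows that uniqueness fails.
\end{proof}

\begin{Remark}
So far Lemma~\ref{known}(i) has served only to define $b_i(p)(t)$ for a.e.\ $t$, and parts (ii) and (iii) suffice for that. The recent preprint \cite{WZ} proves part (iii) for measurable sets $\omega_i$ of positive measure. Granting that result, Theorems~\ref{T1} and~\ref{T2} hold for such sets with the same proofs.
\end{Remark}

\section{Bang-bang property}

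We shall use the following consequence of the interior $W^{2,1}_q$ estimates, $q<\infty$, and the parabolic embedding theorem (see \cite[Chapters II--IV]{LSU}).

\begin{Lemma}\label{interior}
Let $B'\Subset B$ be balls, $t_0<t_1<t_2$ and $0<\gamma<1$. Let $v$ be an energy solution of $\partial_tv-\Delta v+av=F$ in $B\times(t_0,t_2)$, with $a$ and $F$ bounded. Then $v$ is bounded and continuous on $B'\times[t_1,t_2]$, and there $|v(x,t)-v(x,t')|\leq C|t-t'|^\gamma$.
\end{Lemma}

The next lemma says that a singularity of the source, if it persists up to time $T$, remains visible in the terminal state. It requires no modulus of continuity for the factor $m$. This is what allows the targets to be merely square integrable away from the points $x_i$.

\begin{Lemma}\label{sing}
Let $B$ be an open ball, $\tau>0$ and $\sigma\in(0,1)\cup(1,2)$. Suppose that $w\in C([T-\tau,T];L^2(B))$ satisfies
\[
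\partial_tw-\Delta w=m(t)f(x)+g(x)+R(x,t)\quad\mbox{in }B\times(T-\tau,T),
\]
where $m$ is continuous and positive on $[T-\tau,T]$, $f\in L^\infty(B)$, $g\in C^\sigma(\overline B)$ and $|R(x,t)|\leq C(T-t)^{\sigma/2}$. If $w(T)\in C^{2+\sigma}_{\rm loc}(B)$, then $f\in C^\sigma_{\rm loc}(B)$.
\end{Lemma}

\begin{proof}
Recall that $Q\in C^\infty(\mathbb R^d)$ is a symbol of order $r$ if $|\partial^\beta Q(\xi)|\leq C_\beta(1+|\xi|)^{r-|\beta|}$ for all $\beta$. The Fourier multiplier $Q(D)$ then maps $C^\alpha(\mathbb R^d)$ into $C^{\alpha-r}(\mathbb R^d)$, provided that $\alpha$ and $\alpha-r$ are positive nonintegers. Its kernel is smooth outside the origin and decays rapidly with all its derivatives (see \cite[Chapter VI]{Stein}).

Extend $f$ and $R$ by zero to $\mathbb R^d$, and extend $g$ to a compactly supported function in $C^\sigma(\mathbb R^d)$. Let $V$ be the Duhamel solution on $\mathbb R^d$ with the extended source and $V(T-\tau)=0$. Then $w-V$ solves the homogeneous heat equation in $B\times(T-\tau,T)$, so $w(T)-V(T)$ is smooth in $B$. Writing $e^{s\Delta}$ for the heat semigroup on $\mathbb R^d$, we get
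\begin{equation}\label{VT}
V(T)=Q_m(D)f+Q_1(D)g+\rho\in C^{2+\sigma}_{\rm loc}(B),
\end{equation}
where $Q_1$ corresponds to $m\equiv1$ and
\[
Q_m(\xi)\triangleq\int_0^\tau m(T-s)e^{-s|\xi|^2}\dd s,\qquad
\rho\triangleq\int_0^\tau e^{s\Delta}R(T-s)\dd s.
\]

Since $|\partial_\xi^\beta e^{-s|\xi|^2}|\leq C_\beta s^{|\beta|/2}e^{-s|\xi|^2/2}$, both $Q_m$ and $Q_1$ are symbols of order $-2$. In particular, $Q_1(D)g\in C^{2+\sigma}(\mathbb R^d)$. Next, let $\Pi_k$, $k\geq0$, be the Littlewood--Paley projection to frequencies $|\xi|\sim2^k$. The norm of $\Pi_ke^{s\Delta}$ on $L^\infty(\mathbb R^d)$ is at most $Ce^{-c4^ks}$ for some $c>0$ (see \cite[Lemma 2.4]{BCD}). Hence
\[
\|\Pi_k\rho\|_{L^\infty(\mathbb R^d)}\leq C\int_0^\infty e^{-c4^ks}s^{\sigma/2}\dd s\leq C2^{-k(2+\sigma)}.
\]
As $\rho$ is bounded, it belongs to $C^{2+\sigma}(\mathbb R^d)$. By (\ref{VT}), the function $F\triangleq Q_m(D)f\in L^2(\mathbb R^d)$ lies in $C^{2+\sigma}_{\rm loc}(B)$.

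Finally, the positivity of $m$ gives $Q_m(\xi)\geq c(1+|\xi|^2)^{-1}$. So $1/Q_m$ is a symbol of order $2$. For $\zeta\in C_c^\infty(B)$,
\[
f=(1/Q_m)(D)(\zeta F)+(1/Q_m)(D)((1-\zeta)F).
\]
The first term is in $C^\sigma(\mathbb R^d)$, and the second is smooth in the interior of $\{\zeta=1\}$. Since $\zeta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
In Steps 1--4 we fix $i$ and write $j=j(i)$, $\sigma=\sigma_i$ and $p=y_j-y_i$. We denote by $B\Subset\Omega$ a ball with center $x_i$ that meets no $\omega_k$ with $k\neq j$. Its radius will be reduced finitely many times.

\medskip
Step 1. We show that $\chi_jp\neq0$, and that $\chi_jp$ does not agree a.e.\ with a $C^\sigma$ function in any neighborhood of $x_i$.

The point $x_i$ lies in the closure of each of the open sets $\omega_j$ and $\Omega\setminus\overline{\omega_j}$. By {\bf(H$_i$)}, $p$ does not vanish identically on any nonempty open set close to $x_i$. Thus $\chi_jp\neq0$. A $C^\sigma$ representative of $\chi_jp$ near $x_i$ would equal $p$ on the first open set and $0$ on the second. This would force $p(x_i)=0$, and also $\nabla p(x_i)=0$ if $\sigma>1$, contrary to {\bf(H$_i$)}.

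\medskip
Step 2. We show that, for a continuous positive function $m$ on $[0,T]$,
\begin{equation}\label{expand}
|b_j(p)(x,t)-m(t)\chi_j(x)p(x)|\leq C(T-t)^{\sigma/2}\quad\mbox{in }B\times(0,T).
\end{equation}

Take $m(t)\triangleq1/\|\chi_j\varphi(t;p)\|$. It is continuous and positive on $[0,T]$, by Step 1 and Lemma~\ref{known}. Choose a compactly supported $p_0\in C^\sigma(\mathbb R^d)$ equal to $p$ in $B$. Since the heat kernel is even and $\sigma<2$, Taylor's formula gives $|e^{s\Delta}p_0-p_0|\leq Cs^{\sigma/2}$. The function $v(s)\triangleq\varphi(T-s;p)-e^{s\Delta}p_0$ satisfies
\[
\partial_sv-\Delta v+a(x,T-s)v=-a(x,T-s)e^{s\Delta}p_0\quad\mbox{in }B\times(0,T),
\]
and $v(0)=0$ in $B$. Its extension by zero to $s<0$ is therefore an energy solution in $B\times(-1,T)$ of an equation with bounded potential and source. Lemma~\ref{interior} yields $|v|\leq Cs^{\sigma/2}$ in a smaller ball. Hence $|\varphi(x,t;p)-p(x)|\leq C(T-t)^{\sigma/2}$ there, and (\ref{expand}) follows.

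\medskip
Step 3. We prove (i).

Keep the targets fixed. Suppose that $y^*=y_i$ for two sets of data $(y_0,M_1,\dots,M_N)$ and $(y_0',M_1',\dots,M_N')$. Let $w$ be the difference of two corresponding equilibrium trajectories. Since $y_j\neq y_i$, formula (\ref{formula}) applies to player $j$ in both games. No other player acts in $B$, so
\[
\partial_tw-\Delta w+aw=(M_j-M_j')b_j(p)\ \mbox{ in }B\times(0,T),\qquad w(T)=0.
\]
The source is bounded, by (\ref{expand}). After reducing $B$, Lemma~\ref{interior} gives $|aw|\leq C(T-t)^{\sigma/2}$ in $B\times(T/2,T)$. If $M_j\neq M_j'$, we apply Lemma~\ref{sing} to $w/(M_j-M_j')$, with $f=\chi_jp$ and $g=0$, and contradict Step 1.

Thus at most one value of $M_j$ is compatible with $y^*=y_i$. Call it $\kappa_i$, and set $\kappa_i=0$ if there is none. If $M_{j(i)}\neq\kappa_i$ for all $i$, then $y^*$ differs from every target, and (\ref{formula}) proves (i).

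\medskip
Step 4. We prove (ii).

Suppose that $y^*=y_i$, and let $y$ be an equilibrium trajectory. Then
\[
\partial_ty-\Delta y=M_jb_j(p)-ay\ \mbox{ in }B\times(0,T),\qquad y(T)=y_i.
\]
By (\ref{expand}), Lemma~\ref{interior} and the regularity of $a$, we have, for small $B$ and $\tau$,
\[
|a(x,t)y(x,t)-a(x,T)y_i(x)|\leq C(T-t)^{\sigma/2}\quad\mbox{in }B\times(T-\tau,T).
\]
Lemma~\ref{sing} applies with $w=y$, $f=M_j\chi_jp$ and $g=-a(\cdot,T)y_i$. This again contradicts Step 1. So $y^*\neq y_i$ for every $i$, and (\ref{formula}) proves (ii).

\medskip
Step 5. We construct the example in (iii).

The aim is to make $b_2(y_2)$ a null control for some initial state. Put $s=T-t$. Choose $\lambda\in(\pi/2,\pi)$ with $\tan\lambda+\tanh\lambda=0$, and let
\[
\psi_+(x)\triangleq\frac{\cosh\lambda x}{\cosh\lambda},\qquad
\psi_-(x)\triangleq-\frac{\cos\lambda x}{\cos\lambda},\qquad \psi\triangleq\psi_++\psi_-.
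\]
Then $\psi''=\lambda^2(\psi_+-\psi_-)$, $\psi(\pm1)=\psi'(\pm1)=0$ and $\psi''(\pm1)=2\lambda^2$. In particular, $\chi_2\psi\in H^2(\Omega)\cap H_0^1(\Omega)$. The functions
\[
\phi\triangleq e^{\lambda^2s}\psi_++e^{-\lambda^2s}\psi_-,\qquad
W\triangleq\lambda^{-2}\sinh(\lambda^2s)\,\chi_2\psi
\]
satisfy
\begin{equation}\label{W}
\phi_s=\phi_{xx},\qquad W_s+W_{xx}=\chi_2\phi,\qquad W|_{s=0}=0.
\end{equation}
For $|x|\geq2$ we have $\psi_+\geq\cosh\lambda>2$ and $|\psi_-|\leq(1+\tanh^2\lambda)^{1/2}<2$. So $\phi>0$ there for all $s\geq0$.

Take a smooth function $\eta$ with $0\leq\eta\leq1$, $\eta=1$ on $[-2,2]$ and $\eta=0$ for $|x|\geq5/2$. Set $\Phi\triangleq\eta\phi+(1-\eta)(3-|x|)$. Then $\Phi$ is smooth, vanishes at $x=\pm3$, and is positive for $2\leq|x|<3$. Moreover, $\Phi_{xx}-\Phi_s$ is supported in $\{2\leq|x|\leq5/2\}$. Hence $\Phi_s=\Phi_{xx}-a_0\Phi$ for a smooth function $a_0(x,s)$ supported in the same set. With the smooth positive function $\nu(s)\triangleq\|\chi_2\phi(\cdot,s)\|$, define
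\[
a(x,t)\triangleq a_0(x,s)-\frac{\nu'(s)}{\nu(s)},\qquad y_2\triangleq\Phi(\cdot,0).
\]
Then $y_2''(\pm1)=2\lambda^2$, and {\bf(H$_2$)} holds because $y_2(2)>0$.

Substitution in (\ref{adjoint}) shows that $\varphi(t;y_2)=\nu(s)\Phi(\cdot,s)/\nu(0)$. Thus $b_2(y_2)=\chi_2\phi/\nu$. Since $a_0W=0$, it follows from (\ref{W}) that $Y(t)\triangleq-W(\cdot,s)/\nu(s)$ satisfies
\[
\partial_tY-Y_{xx}+aY=\frac{W_s+W_{xx}}{\nu}=b_2(y_2),\qquad Y(T)=0.
\]
Therefore $L_2b_2(y_2)=-SY(0)$, and $z_1=-S(y_0-M_2Y(0))$. By Lemma~\ref{known}(iii), $\mu_1\leq C(\|y_0\|+M_2)$. Theorem~\ref{T2}(ii) completes the proof.
\end{proof}

\begin{Remark}
The exceptional values in Theorem~\ref{T3}(i) do occur. Given any bounds and any pairwise distinct targets, subtract $z_1$ from all the targets. This does not affect the conditions {\bf(H$_i$)}, but it makes $\mu_1=0<M_1$.
\end{Remark}

\section{Stability of Nash equilibrium}

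\begin{proof}[Proof of Theorem~\ref{T4}]
Set $h_i\triangleq u_i^*-\widetilde u_i$, $w\triangleq y^*-\widetilde y^*$, $p_i\triangleq y_i-y^*$, $\widetilde p_i\triangleq\widetilde y_i-\widetilde y^*$ and $A_i(t)\triangleq\|\chi_i\varphi(t;p_i)\|$.

\medskip
Step 1. We prove (i).

Since $\|\widetilde u_i(t)\|\leq M_i$, we have $\|h_i(t)\|^2\leq2\langle u_i^*(t),h_i(t)\rangle$ whenever $\|u_i^*(t)\|=M_i$. Together with (\ref{formula}) and (\ref{dual}), this gives
\[
\frac1{2M_i}\int_0^TA_i\|h_i\|^2\dd t\leq\langle p_i,L_ih_i\rangle.
\]
The same inequality is trivial if $p_i=0$. Also $\langle\widetilde p_i,L_ih_i\rangle\leq0$, by (\ref{VI}). We subtract, sum over $i$, and use
\[
p_i-\widetilde p_i=y_i-\widetilde y_i-w,\qquad \sum_iL_ih_i=w-S(y_0-\widetilde y_0).
\]
The result is
\begin{equation}\label{key}
\|w\|^2+\sum_{i=1}^N\frac1{2M_i}\int_0^TA_i\|h_i\|^2\dd t\leq C\delta\Big(\|w\|+\sum_{i=1}^N\|h_i\|_{L^2(0,T;H)}\Big).
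\end{equation}
As the controls are bounded and $\delta\leq1/2$, the right side is at most $C\delta$. This proves (i).

\medskip
Step 2. We prove (ii).

If $p_i\neq0$, then $\min_{[0,T]}\|\varphi(\cdot;p_i)\|>0$ by Lemma~\ref{known}(ii). So Lemma~\ref{known}(i) gives $A_i(t)\geq ce^{-K/(T-t)}$ for some $c,K>0$. We split the integral at $T-r$ and apply (\ref{key}) to obtain
\[
\int_0^T\|h_i\|\dd t\leq2M_ir+C(\delta e^{K/r})^{1/2}.
\]
This holds for all $r>0$, being trivial for $r\geq T$. The choice $r=2K/|\ln\delta|$ makes the last term $C\delta^{1/4}$, and (ii) follows.

\medskip
Step 3. We treat targets in $\mathcal G$.

Uniqueness and the bang-bang property follow from (\ref{formula}). Each $A_i$ is now continuous and positive on $[0,T]$. Hence (\ref{key}) gives $\|w\|\leq C\delta$, and so $\|p_i-\widetilde p_i\|\leq C\delta$. For small $\delta$ we have $\widetilde p_i\neq0$, and (\ref{formula}) yields
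\[
\|h_i(t)\|\leq\frac{2M_i\|\chi_i\varphi(t;p_i-\widetilde p_i)\|}{A_i(t)}\leq C\delta.
\]
For the other values of $\delta$, the bound $\|h_i\|_\infty\leq2M_i$ suffices.

\medskip
Step 4. We show that $\mathcal G$ is open and dense.

Openness follows from (i). For density we may start from pairwise distinct targets. Add $g\in H$ to all of them. By Theorem~\ref{T2}, the new equilibrium state equals one of the new targets only if $g\in\bigcup_i(L_i\U_i-z_i)$. This set is compact, so it has empty interior in $H$. After an arbitrarily small translation, we may thus assume that $p_i\neq0$ for all $i$.

Choose $p_i^n\to p_i$ with $\chi_ip_i^n\neq0$, and put
\[
u_i^n\triangleq M_ib_i(p_i^n),\qquad y_i^n\triangleq y(T;u^n)+p_i^n.
\]
By (\ref{char}), $u^n$ is an equilibrium for the targets $(y_1^n,\dots,y_N^n)$, which therefore lie in $\mathcal G$. Dominated convergence gives $u_i^n\to u_i^*$ in $L^2(0,T;H)$. Hence $y_i^n\to y_i$, and the proof is complete.
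\end{proof}

\end{document}
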